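# The Price of Ill-Conditioning: Stochastic Newton Methods on Self-Concordant Functions under Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the condition number $\kappa$ affects stochastic second-order methods on self-concordant functions that satisfy the strong growth condition. Meng et al. (2020) proved a linear rate in this setting and raised the question of an affine-invariant one. We show that even a polylogarithmic dependence on $\kappa$ is impossible. Any randomized algorithm that draws fresh samples needs $(\log\kappa)^{(1-o(1))\log_2\log\kappa}$ of them to reduce the suboptimality by a constant factor. This holds even if the algorithm receives exact Hessians, starts in the region where Newton's method converges quadratically, and faces a growth constant arbitrarily close to one. We then show that the bound is tight, including the constant in the exponent. It is attained by a regularized Newton method with subsampled gradients, exact Hessians and a recursive regularization schedule. Without self-concordance, we prove a lower bound of $2^{\Omega(\sqrt{\log\kappa})}$, even when a known preconditioner is within one percent of the Hessian everywhere.

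## 1 Introduction

On a self-concordant function, the number of Newton iterations needed to reach a given accuracy does not depend on the condition number (Nesterov, 2018). For large finite sums, however, the gradient is usually estimated from a batch. Over-parameterized models make such estimates unusually reliable. They *interpolate* the data, so the gradient noise vanishes at the solution. Under the resulting *strong growth condition* (SGC), stochastic first-order methods recover their deterministic rates up to the growth constant (Schmidt and Le Roux, 2013; Vaswani et al., 2019).

Meng et al. (2020) investigated whether Newton's method behaves in the same way. They proved that the regularized subsampled Newton method (R-SSN) converges linearly near the minimizer of a self-concordant function. Their rate depends polynomially on $\kappa$, and they left an affine-invariant analysis open.

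The difficulty is a mismatch of norms. The SGC bounds the noise in the Euclidean norm, whereas Newton's method needs accuracy in the norm of the inverse Hessian. A direct conversion multiplies the batch size by $\kappa$. On a quadratic with a known Hessian this is unnecessary: each noisy Newton step contracts the Euclidean norm of the gradient, and conditioning costs only $O(\log\kappa)$ additional steps. Since a self-concordant function is nearly quadratic around its minimizer, one might expect a similar overhead there. We show that it is larger than every power of $\log\kappa$.

### 1.1 Contributions

In Section 3, we prove a lower bound of $(\log\kappa)^{\log\log\kappa-O(\log\log\log\kappa)}$ samples. Here and below, $\log$ has base two. The bound places no restriction on how iterates are computed, and every component of the hard finite sum is smooth and strongly convex.

In Section 4, we give a variant of R-SSN with exact Hessians that pays an initial cost of $(\log\kappa)^{\log\log\kappa+O(1)}$ and then converges at a rate independent of $\kappa$. To our knowledge, all earlier dimension-free guarantees under these assumptions are polynomial in $\kappa$.

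In Section 5, we remove self-concordance and obtain a stronger lower bound that applies to preconditioned SGD.

## 2 Background

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$, where the $f_i$ are convex and twice continuously differentiable. We write $H(w)=\nabla^2f(w)$ and assume $\mu I\preceq H(w)\preceq LI$. The minimizer is $w^*$, the condition number is $\kappa=L/\mu$, and $\|x\|_A=\langle x,Ax\rangle^{1/2}$. The $\rho$-SGC states that for all $w$,
$$\mathbb E_i\|\nabla f_i(w)\|^2\le\rho\,\|\nabla f(w)\|^2 .$$
It implies interpolation, that is, $\nabla f_i(w^*)=0$ for every $i$.

The function $f$ is *standard self-concordant* if $|\nabla^3f(w)[x,x,x]|\le2\|x\|_{H(w)}^3$ for all $w,x$. As in Meng et al. (2020), this is required of $f$ and not of its components. The regularized Newton decrement is
$$\lambda_\tau(w)=\|\nabla f(w)\|_{(H(w)+\tau I)^{-1}},$$
and $\lambda(w)$ denotes the case $\tau=0$.

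**Oracle.** In one call, the algorithm chooses a point $w$ and a fresh index $i$ is drawn uniformly. The oracle returns $f_i(w)$, $\nabla f_i(w)$, $\nabla^2f_i(w)$ and the exact Hessian $H(w)$. The algorithm knows the problem parameters, may be randomized, and may do arbitrary computation between calls.

This model includes R-SSN with shared or independent batches and any schedule of step sizes, batch sizes and regularization. It also includes momentum, Hessian averaging and cubic regularization. It excludes exact values of $f$ and deliberate re-evaluation of one component at several points, as in a stochastic line search.

## 3 Lower Bound under Self-Concordance

Our main result concerns the local region $\lambda\le1/6$ studied by Meng et al. (2020).

**Theorem 1 (Lower bound).** *Fix $\rho>1$ and $\bar\lambda\in(0,1/6]$. For all sufficiently large $\kappa$ there is an integer*
$$T\ge(\log\kappa)^{\log\log\kappa-O(\log\log\log\kappa)}$$
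*with the following property. For every algorithm that makes fewer than $T$ calls, there is a finite sum with $n,d\le\kappa$ that has (a) a standard self-concordant average, (b) $\mu$-strongly convex, $L$-smooth, $C^\infty$ components with $L/\mu\le\kappa$, (c) the $\rho$-SGC and (d) $\lambda(w_0)\le\bar\lambda$ at $w_0=0$, on which the output $\hat w$ satisfies*
$$f(\hat w)-f(w^*)>\bar\lambda^2/100$$
*with probability at least $0.9$. This remains true if the oracle also returns all higher derivatives of $f_i$ and of $H$.*

Appendix A contains the proof. With exact gradients, a constant number of Newton steps reaches this accuracy. The difficulty therefore comes entirely from the gradient noise, and no improvement in Hessian estimation can remove it.

The construction combines two effects. First, a large gradient in a steep direction permits enough noise to hide the flatter directions, so these must be corrected one scale at a time. Second, self-concordance allows a correction of local length $r$ to create new errors of length nearly $r^2$ in much steeper directions. These must be corrected before the next flat direction becomes visible, and correcting them creates errors of length nearly $r^4$. The errors remain relevant until their length is $\kappa^{-\Theta(1)}$. The result is a tree of depth about $\log\log\kappa$ and branching about $\log\kappa$, whose nodes the algorithm must discover in depth-first order.

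## 4 R-SSN with Recursive Regularization

The same tree suggests an algorithm. Let $\tau_i=L4^{-i}$ for $i\in\mathbb Z$. The following procedures update a global iterate $w$.

> **Step$(a,i)$.** Set the *radius* $\delta=2^{-a}$. Form a gradient estimate $\hat g$, and compute $s=-(H(w)+\tau_iI)^{-1}\hat g$ and $\hat\lambda=\langle\hat g,-s\rangle^{1/2}$. If $\hat\lambda\le3\delta$, take the *full* step $w\leftarrow w+s$. Otherwise take the *damped* step $w\leftarrow w+3\delta s/\hat\lambda$ and abort all active sweeps.
>
> **Sweep$(a,j)$.** For $i=0,\dots,j$, run Step$(a,i)$ and then Sweep$(2a-4,\,i-a)$. If $j<0$, do nothing.

A sweep lowers the regularization geometrically. After each step, a nested sweep removes the second-order error that the step created.

Let $J\ge2$ be the least integer with $2^J\ge64J^4\sqrt\kappa$, and let $a_0=\lceil\log(200(J+1))\rceil$. The method has three phases.

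1. Repeat Sweep$(a_0,J)$ until one run finishes without aborting.
2. Run Sweep$(a,J)$ for $a=a_0+1,\dots,a_0+\lceil\log\kappa\rceil$.
3. Take $\lceil\log(1/\epsilon)\rceil$ unit Newton steps with no regularization and gradient batch size $\lceil16\rho\rceil$.

In the first two phases, $\hat g$ is the median-of-means estimate specified in Appendix B.

**Theorem 2 (Global convergence).** *Let $\kappa\ge4$ and $\epsilon\in(0,1/2]$. Under (a) standard self-concordance, (b) $\mu$-strong convexity and $L$-smoothness of $f$, (c) the $\rho$-SGC and (d) $f(w_0)-f(w^*)\le\Delta$, the method returns $\hat w$ with $f(\hat w)-f(w^*)\le\epsilon$ with probability at least $0.9$. It uses at most*
$$\rho\,(1+\Delta)\log(2+\Delta)\,(\log\kappa)^{\log\log\kappa+O(1)}+O\big(\rho\log(1/\epsilon)\big)$$
*oracle calls.*

Appendix B contains the proof. Since $\lambda(w_0)\le1/6$ allows $\Delta=1$ (Lemma 5), the two theorems match.

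**Corollary 1 (Local complexity).** *Fix $\rho>1$ and $\bar\lambda\in(0,1/6]$. Under assumptions (a)–(c) of Theorem 2 and $\lambda(w_0)\le\bar\lambda$, the optimal worst-case number of calls needed to reach suboptimality $\bar\lambda^2/100$ with probability $2/3$ is*
$$2^{(1+o(1))(\log\log\kappa)^2}\qquad\text{as }\kappa\to\infty .$$

## 5 Preconditioned Methods

Meng et al. (2020) analyze stochastic BFGS as preconditioned SGD, without assuming self-concordance. A nearly perfect preconditioner makes deterministic gradient descent independent of $\kappa$. Under the SGC it does not.

**Theorem 3 (Lower bound with a preconditioner).** *For each $\rho>1$ there is $c>0$ such that the following holds for all sufficiently large $\kappa$. There is a known matrix $P\succ0$ such that every algorithm making fewer than $2^{c\sqrt{\log\kappa}}$ calls has*
$$f(\hat w)-f(w^*)>\tfrac1{20}\big(f(w_0)-f(w^*)\big)$$
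*with probability at least $0.9$ on some finite sum that satisfies (b) and (c) of Theorem 1 and $0.99P\preceq H(w)\preceq1.01P$ for all $w$.*

Appendix C contains the proof. This bound exceeds the complexity in Corollary 1, so the control of third derivatives is essential to Theorem 2.

## 6 Related Work

The closest result is Theorem 3 of Meng et al. (2020). For $\tau=0$, its guaranteed local contraction is at best of order $1/(\rho\kappa^{3/2})$ per step. We compare with $\tau=0$ because the last step of their proof replaces $\lambda_\tau$ by the larger quantity $\lambda$, which is justified only in that case. Accelerated SGD needs $O(\rho\sqrt\kappa\log(1/\epsilon))$ samples (Vaswani et al., 2019).

For inexact Newton methods, Dembo et al. (1982) allow a constant relative residual in a neighbourhood that depends on the conditioning. Our third phase is a stochastic version of their argument. Zhang and Xiao (2015) treat self-concordant functions with relative Euclidean accuracy of order $\kappa^{-1/2}$. The condition-free local rates of de Klerk et al. (2020) and Marteau-Ferey et al. (2019) assume accuracy in the Hessian norm. Theorem 1 shows that the SGC cannot replace that assumption. Marteau-Ferey et al. also decrease a regularization parameter geometrically. Our schedule nests such sequences, in a way that resembles a multigrid cycle.

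Known second-order lower bounds have other sources of hardness. Arjevani et al. (2019) exploit the distance to the Newton region, and Agafonov et al. (2024) use noise that does not vanish at the solution. The finite-sum bounds of Arjevani and Shamir (2017), Tsedenov and Kovalev (2026) and Zhang et al. (2026) restrict the algorithm class and supply only component Hessians.

Our proof borrows two techniques. Chains of hidden random directions appear in Woodworth and Srebro (2016) and Carmon et al. (2020). Arjevani et al. (2023) use noise to conceal the next link of a chain. The new elements are the tree of scales compatible with self-concordance, and its realization by convex components that satisfy the SGC while exact Hessians are available.

## 7 Conclusion

With exact Hessians and fresh samples, the local cost of ill-conditioning under self-concordance and the SGC is $(\log\kappa)^{(1+o(1))\log\log\kappa}$. The known polynomial dependence can thus be improved substantially, but it cannot be made polylogarithmic. The result is asymptotic, and we make no claim that the recursive schedule is practical. Our upper bound does not address subsampled Hessians, and our lower bound does not address sample reuse or self-concordant components.

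## A Proof of Theorem 1

Fix integers $R,D\ge1$ and set
$$T=\binom{R+D}{D},\qquad M=20T,\qquad K=100T,\qquad B=\lceil C_\rho T^8/\bar\lambda\rceil .$$
Here $C_\rho$ is a sufficiently large constant depending only on $\rho$. The letter $C$ denotes absolute constants. Note that $R<T$.

### A.1 The construction

**The tree.** The nodes are the nonincreasing sequences over $\{1,\dots,R\}$ of length $1$ to $D$, together with the one-term sequence $(R+1)$. There are $T$ of them. Number them $1,\dots,T$ lexicographically, with a prefix preceding its extensions. The empty sequence is the root, numbered $0$. The *rank* $j(t)$ is the last entry of $t$, and the parent $p(t)$ is obtained by deleting that entry. The ordering has two properties.

- **(T1)** If $j(t)=1$, then $t-1=p(t)$.
- **(T2)** If $j(t)=j\ge2$, then $t-1$ is reached from the rank $j-1$ sibling of $t$ by passing zero or more times to the child of rank $j-1$.

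**Scales.** Let $r_0=B$ and $r_T=\bar\lambda/4$. Every other node of length $k$ has $r_t=B^{-(2^k-1)}$. For $t\ge1$ we have $r_t\le1$ and
$$r_t\le r_{p(t)}/B,\qquad r_t\le r_{p(t)}^2/B. \tag{1}$$
Put
$$h=\min_t r_t,\qquad \Gamma=B^{R+1}/h=B^{R+2^D},\qquad m=\Gamma^{17},\qquad \nu=\Gamma^{-4}.$$
A vector $u\in\mathbb R^{Tm}$ has blocks $u_1,\dots,u_T\in\mathbb R^m$. Let $S$ be the diagonal matrix that multiplies block $t$ by $B^{-j(t)}/r_t$. Its diagonal entries lie in $[B^{-(R+1)},1/h]$. We work in the variable $u=Sw$.

**Random vectors.** For $t\le T$, $l\le M$ and $i\le Km$, draw independently
$$v_{t,l}\sim\mathcal N\Big(0,\frac{r_t^2}{Mm}I_m\Big),\qquad z_t^i\sim\mathcal N\Big(0,\frac{Mr_t^2}{m}I_m\Big),$$
and set $u_t^*=\sum_lv_{t,l}$. Each coordinate of $z_t^i$ has variance at most $\nu^4$. Let $\mathcal E$ be the event that, for all indices,
$$\|v_{t,l}\|\le r_t,\qquad\|u^*_t\|\le2r_t,\qquad\|z_t^i\|\le2\sqrt Mr_t,$$
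$$|\langle z_t^i,u_t^*\rangle|\le\frac\nu8,\qquad\frac1{Km}\sum_iz_t^i(z_t^i)^\top\preceq2\nu^4I .$$

A standard Gaussian vector in $\mathbb R^m$ has norm above $2\sqrt m$ with probability at most $e^{-m/2}$. The same probability bound holds for a standard Gaussian $Km\times m$ matrix to have norm above $\sqrt{Km}+2\sqrt m$. Given $\|u_t^*\|\le2$, the inner-product condition fails with probability at most $2e^{-1/(512\nu^2)}$. There are at most $\Gamma^{18}$ conditions, so $\Pr(\mathcal E)\ge0.99$.

**The average.** Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. With $p=p(t)$ and the convention $u_0-u_0^*=0$, define
$$\theta_t(u)=12R\Big(\frac12-\frac{\|u_p-u_p^*\|^2+\|u_t\|^2}{r_p^2}\Big),\qquad \gamma_{t,l}(u)=\chi\big(M(\theta_t(u)-2j(t))-l+1\big),$$
$$\Phi_t(u)=\sum_{l=1}^M\gamma_{t,l}(u)\langle v_{t,l},u_t\rangle,\qquad F(u)=\frac12\|u\|^2-\sum_{t=1}^T\Phi_t(u).$$
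We call the $\gamma_{t,l}$ *gates*. If $\theta_t(u)\le2j(t)$, all gates of $t$ vanish near $u$. If $\theta_t(u)\ge2j(t)+1$, they all equal one near $u$. At any point, at most one gate of $t$ has its argument in $[1/4,3/4]$. We call that gate *active*. The others are locally constant.

**The components.** Set $a_t=0$ if $j(t)=1$, and otherwise
$$a_t(u)=\chi\big(\theta_t(u)-2j(t)+1\big)\;\chi\big(2\|u_{t-1}-u_{t-1}^*\|^2/r_{t-1}^2\big).$$
With $\ell(y)=\int_0^y\chi$, let
$$N_t^i(u)=\nu\,\ell\big(a_t(u)+\langle z_t^i,u_t\rangle/\nu\big),\qquad N^i=\sum_tN_t^i,\qquad\bar N=\frac1{Km}\sum_{i\le Km}N^i .$$
There are $n=(K+1)m$ components. For $i\le Km$ let $F_i=F+N^i$, and for the remaining $m$ indices let $F_i=F-K\bar N$. Their average is exactly $F$. Finally, $f_i(w)=F_i(Sw)$ and $f(w)=F(Sw)$.

### A.2 Verifying the assumptions

Assume that $\mathcal E$ holds.

**Self-concordance.** On the support of $\Phi_t$, both $\|u_t\|$ and $\|u_p-u_p^*\|$ are at most $r_p$. For $k=1,2,3$, this gives $\|\nabla^k\gamma_{t,l}\|\le C(RM/r_p)^k$ and hence $\|\nabla^k\Phi_t\|\le CT^7r_tr_p^{1-k}$. By (1),
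$$\|\nabla\Phi_t\|\le\frac{r_{p(t)}}{100T},\qquad\|\nabla^2\Phi_t\|\le\frac1{100T},\qquad\|\nabla^3\Phi_t\|\le\frac1{100T}. \tag{2}$$
Thus $0.99I\preceq\nabla^2F\preceq1.01I$ and $\|\nabla^3F\|\le0.01$. So $F$ is standard self-concordant, and by affine invariance so is $f$.

**The minimizer.** We have $\theta_t(u^*)\ge12R(\frac12-4B^{-2})\ge5R\ge2j(t)+1$. All gates therefore equal one near $u^*$, and $\nabla F(u^*)=0$. Moreover, $\|u^*\|^2\le4r_T^2+4T/B^2\le9r_T^2$, so
$$\lambda(0)\le1.01\|u^*\|/\sqrt{0.99}\le\bar\lambda .$$
Call $u$ *close to $t$* if $\|u_t-u_t^*\|^2<r_t^2/2$. If $u$ is not close to $T$, then
$$F(u)-F(u^*)\ge0.99\,r_T^2/4>\bar\lambda^2/100. \tag{3}$$

**Convexity and smoothness.** Direct differentiation gives $\|\nabla a_t\|\le CR/h\le\Gamma$ and $\|\nabla^2a_t\|\le CR^2/h^2\le\Gamma^2$. Regard $z_t^i$ as a vector supported on block $t$, and put $q=\nabla a_t+z_t^i/\nu$. Then
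$$\nabla N_t^i=\nu\chi\, q,\qquad\nabla^2N_t^i=\nu\chi'\,qq^\top+\nu\chi\,\nabla^2a_t,$$
where $\chi$ and $\chi'\ge0$ are evaluated at the argument of $\ell$. Hence $-\Gamma^{-2}I\preceq\nabla^2N_t^i\preceq CT\Gamma^4I$. The covariance condition in $\mathcal E$ gives $\|\nabla^2\bar N\|\le CT\Gamma^{-2}$.

It follows that $\frac12I\preceq\nabla^2F_i\preceq\Gamma^5I$ for all $i\le n$. Since $S$ has condition number at most $\Gamma$, the $f_i$ have common constants $\mu,L$ with $L/\mu\le2\Gamma^7$. In particular,
$$\max\{L/\mu,\,d,\,n\}\le\Gamma^{18}. \tag{4}$$

**Strong growth.** The next lemma shows that $a_t$ switches the noise on only where the gradient is large enough to permit it.

**Lemma 1.** *If $a_t(u)>0$, then $\|S\nabla F(u)\|\ge B^{1-j(t)}/8$.*

*Proof.* Let $j=j(t)\ge2$ and suppose that the bound fails. Then every node $s$ of rank $j-1$ has $\|\nabla_{u_s}F(u)\|<r_s/8$. Among the functions $\Phi_c$, only those of $s$ and its children depend on $u_s$. By (2), the children contribute at most $r_s/100$, so
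$$\|u_s-\nabla_{u_s}\Phi_s(u)\|\le r_s/4 .$$
This has two consequences for each such $s$.

1. By (1) and (2), $\|u_s\|\le r_{p(s)}/(50T)$. The term $\|u_s\|^2$ therefore lowers $\theta_s(u)$ by at most $1/4$.
2. If $\theta_s(u)\ge2j-1$, then $\nabla_{u_s}\Phi_s(u)=u_s^*$, so $\|u_s-u_s^*\|\le r_s/4$.

Since $a_t(u)>0$, we have $\theta_t(u)>2j-3/4$. By the first consequence, the rank $j-1$ sibling $s$ of $t$ has $\theta_s(u)\ge\theta_t(u)-1/4>2j-1$. By the second, $\|u_s-u_s^*\|\le r_s/4$. If $s$ has a child $c$ of rank $j-1$, then
$$\theta_c(u)\ge12R\big(\tfrac12-\tfrac1{16}\big)-\tfrac14\ge5R\ge2j-1,$$
so $\|u_c-u_c^*\|\le r_c/4$ as well. Continuing along the path in (T2), we obtain $\|u_{t-1}-u_{t-1}^*\|\le r_{t-1}/4$. The second factor of $a_t(u)$ then vanishes, a contradiction. ∎

At every point,
$$\|S\nabla N_t^i\|\le\nu\Gamma/h+2\sqrt MB^{-j(t)}\le3\sqrt MB^{-j(t)} .$$
If $a_t(u)>0$, Lemma 1 bounds this by $(24\sqrt M/B)\|S\nabla F(u)\|$.

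If $a_t(u)=0$, then $\nabla N_t^i(u)\ne0$ requires $\langle z_t^i,u_t\rangle>\nu/4$, and hence $\langle z_t^i,u_t-u_t^*\rangle>\nu/8$. By the covariance condition, this holds for at most a fraction $128\nu^2\|u-u^*\|^2$ of the indices $i\le Km$. The root mean square of $\|S\nabla N_t^i(u)\|$ over $i\le Km$ is thus at most $36\sqrt M\nu\|u-u^*\|$. Since $\|S\nabla F(u)\|\ge0.99\|u-u^*\|/\Gamma$, this is again at most $(24\sqrt M/B)\|S\nabla F(u)\|$.

Set $\eta=24T\sqrt M/B$ and sum over $t$. Both $\|S\nabla\bar N\|$ and the root mean square of $\|S\nabla N^i\|$ are at most $\eta\|S\nabla F\|$. Therefore
$$\mathbb E_i\|\nabla f_i-\nabla f\|^2\le\frac{K\eta^2+K^2\eta^2}{K+1}\|\nabla f\|^2=K\eta^2\|\nabla f\|^2\le(\rho-1)\|\nabla f\|^2,$$
which is the $\rho$-SGC.

### A.3 One node per call

**Lemma 2.** *With probability at least $0.96$ over the random vectors, the sampled indices and the algorithm's seed, the output $\hat w$ of an algorithm making $T-1$ calls is such that $S\hat w$ is not close to $T$.*

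*Proof.* In the variable $u$, denote the queries by $u^1,\dots,u^{T-1}$ and the output by $u^T$. Except with probability $T/(K+1)+T^2/n\le0.02$, the sampled indices are distinct and at most $Km$. Condition on such indices and on the seed. Relabel the components so that round $k$ uses component $k$.

*An auxiliary experiment.* In round $k$, call $t$ *exposed* if $t>k$, $p(t)<k$ and $\theta_t(u^k)\ge2j(t)$. By (T1), every node with $t>k$ and $p(t)<k$ has rank at least two. Record the following:

- all vectors $v_{k,l}$;
- the vector $z_t^k$ for each node that is not exposed;
- for each exposed node, the vector $o_t=\sum_l\gamma_{t,l}(u^k)v_{t,l}-z_t^k$, and the vector $v_{t,l}$ of its active gate, if it has one.

The query and the records of earlier rounds determine which nodes are exposed and the values of their gates. Call round $k$ *good* if

- **(G1)** $u^k$ is not close to any $t\ge k$, and
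- **(G2)** $|\langle z_t^k,u_t^k\rangle|\le\nu/8$ for every exposed $t$.

In a good round, the records determine $F_k$ and $\nabla^2F$ near $u^k$. There are four cases.

1. If $t\le k$, all vectors defining $\Phi_t$ and $N_t^k$ have been recorded.
2. If $t>k$ and $p(t)\ge k$, then (G1) gives $\theta_t(u^k)\le0$. So $\Phi_t$ and $a_t$ vanish locally, and $z_t^k$ determines $N_t^k$.
3. If $t>k$, $p(t)<k$ and $t$ is not exposed, then $\Phi_t$ vanishes locally. The first factor of $a_t$ is known, and the second is locally one by (G1). Again $z_t^k$ determines $N_t^k$.
4. If $t$ is exposed, then $a_t=1$ locally by (G1). By (G2), $N_t^k(u)=\nu\ell(1)+\langle z_t^k,u_t\rangle$ locally. With $l$ denoting the active gate,
$$\Phi_t(u)-N_t^k(u)=\langle o_t,u_t\rangle-\nu\ell(1)+\big(\gamma_{t,l}(u)-\gamma_{t,l}(u^k)\big)\langle v_{t,l},u_t\rangle .$$
The last term is omitted if no gate is active. The function $\Phi_t$ differs from that term by a linear function, so $\nabla^2\Phi_t$ is also determined.

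In the auxiliary experiment, we answer every query using these formulas, whether or not the round is good. Its answers are functions of the records. If all its rounds are good, it coincides with the real run. It remains to bound the failure probabilities in the auxiliary experiment.

*Condition (G2).* An exposed node has $\|u_t^k\|\le r_{p(t)}\le B$, and $z_t^k$ is independent of the earlier records. By Chebyshev's inequality, (G2) fails in some round with probability at most $64T^2\nu^2B^2\le0.01$.

*Condition (G1).* Fix $t\le T$ and condition on the records of rounds $1,\dots,t-1$. They determine $u^1,\dots,u^t$. Each record is a linear combination of the Gaussian vectors of a single node, with scalar coefficients determined by earlier records. By successive conditioning, the conditional law is the same as if those coefficients had been fixed in advance. In particular, the coordinates of $u_t^*$ are conditionally independent Gaussians with a common variance.

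To bound this variance, fix a coordinate and normalize its entries in $v_{t,1},\dots,v_{t,M}$ to standard Gaussians $g_1,\dots,g_M$. The records reveal at most $T$ of the $g_l$. They also reveal at most $T$ measurements of the form
$$\frac1M\sum_l\gamma_lg_l+\text{independent }\mathcal N(0,1)\text{ noise},\qquad\gamma_l\in[0,1].$$
Each coefficient vector has squared norm at most $1/M$. The conditional precision matrix of the unrevealed $g_l$ is therefore at most $(1+T/M)I$. Hence $M^{-1/2}\sum_lg_l$ has conditional variance at least
$$\frac{1-T/M}{1+T/M}=\frac{19}{21},$$
and each coordinate of $u_t^*$ has conditional variance at least $\frac{19}{21}r_t^2/m$.

Among balls of a given radius, an isotropic Gaussian gives the most mass to the one centred at its mean. So for each $k\le t$, Chebyshev's inequality gives
$$\Pr(u^k\text{ is close to }t)\le\Pr\big(\|\mathcal N(0,I_m)\|^2<\tfrac{21}{38}m\big)\le10/m .$$
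A union bound over all $k\le t\le T$, which includes the output $k=t=T$, costs at most $10T^2/m\le0.01$. The three failure probabilities sum to at most $0.04$. ∎

### A.4 Choosing the parameters

With probability at least $0.95$, the event $\mathcal E$ holds and the output is not close to $T$. By averaging and (3), some fixed instance in $\mathcal E$ makes the algorithm fail with probability at least $0.9$. Lemma 2 reconstructs $F_k$ and $\nabla^2F$ on a neighbourhood of the query, so it also covers higher derivatives.

Let $x=\log\kappa$ and $y=\log x$. Choose $D=\lfloor y-3\log y\rfloor$ and $R=2^D\le x/y^3$. Then $T\le(R+1)^D\le x^y$, so $\log B\le9y^2$ for large $\kappa$. Consequently,
$$\log\Gamma^{18}=36R\log B\le324x/y\le x,$$
and (4) gives $L/\mu,\,d,\,n\le\kappa$. Finally,
$$\log T\ge D\log(R/D)=y^2-O(y\log y),$$
which is the claimed bound. ∎

## B Proof of Theorem 2

Set
$$D=\lceil\log J\rceil,\qquad A_k=2\cdot16^{D-k},\qquad\zeta=\frac1{20(J+1)},\qquad\beta=\frac{\zeta}{9A_0}.$$
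Note that $A_0\le32J^4$. In the first two phases we use the estimator of Lemma 6 with accuracy $\beta$. For now, assume that every error $e=\hat g-\nabla f(w)$ in these phases satisfies $\|e\|\le\beta\|\nabla f(w)\|$.

**Size of a sweep.** Give the outermost call Sweep$(a,J)$ depth zero. The first argument at depth $k$ is $4+2^k(a-4)$, which exceeds $J$ when $k=D-1$. Calls at depth $D$ therefore do nothing, and an outermost sweep takes at most $2(J+1)^D$ steps.

A call with radius $\delta$ makes nested calls with radius $16\delta^2\le\delta/(2(J+1))$. Summing over all of its steps, including nested ones, gives
$$\sum\text{radii}\le2(J+1)\delta\le1/100. \tag{5}$$

**Lemma 3 (One step).** *Consider a step from $w$ to $w^+$ with radius $\delta\le2^{-a_0}$ and regularization $\sigma$. Suppose that*
$$\|e\|\le\zeta\sqrt\sigma\,\max\{\delta,\hat\lambda/3\}. \tag{6}$$
*A damped step decreases $f$ by at least $2\delta^2$. A full step increases $f$ by at most $\zeta^2\delta^2$ and satisfies*
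$$\lambda_{\sigma/\delta^2}(w^+)\le16\delta^2,\qquad\lambda_\tau(w^+)\le\frac{\lambda_\tau(w)+2\zeta\delta}{1-3\delta}\quad\text{for all }\tau\ge0. \tag{7}$$

*Proof.* Write $g=\nabla f(w)$ and $H=H(w)$. Both $\|s\|_H$ and $\sqrt\sigma\|s\|$ are at most $\hat\lambda$. Hence $\langle g,s\rangle\le-\hat\lambda^2+\hat\lambda\|e\|/\sqrt\sigma$. Either kind of step has $H$-norm at most $3\delta\le1/100$.

By Lemma 5, a damped step changes $f$ by at most
$$-(3-\zeta)\delta\hat\lambda+\tfrac34(3\delta)^2\le-2\delta^2 .$$
A full step changes it by at most $-\frac14\hat\lambda^2+\zeta\delta\hat\lambda\le\zeta^2\delta^2$.

For a full step, Lemma 5 also gives
$$\lambda_\tau(w^+)\le\frac{\|g+Hs\|_{(H+\tau I)^{-1}}+10\delta^2}{1-3\delta}.$$
The identity $g+Hs=-\sigma s-e$ shows that $\|g+Hs\|\le4\delta\sqrt\sigma$. Taking $\tau=\sigma/\delta^2$ proves the first bound in (7). For the second, write
$$g+Hs=\sigma(H+\sigma I)^{-1}g-H(H+\sigma I)^{-1}e .$$
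In the $(H+\tau I)^{-1}$-norm, the first term is at most $\lambda_\tau(w)$ and the second is at most $\|e\|/\sqrt\sigma\le\zeta\delta$. Finally, $10\delta^2\le\zeta\delta$. ∎

**Lemma 4 (One sweep).** *Consider Sweep$(a,j)$ at depth $k$, with $\delta=2^{-a}$.*

*(i) All its steps satisfy (6), and no nested call takes a damped step. If $j\ge0$ and the sweep is not aborted, it returns with $\|\nabla f(w)\|\le A_k\delta\sqrt{\tau_j}$.*

*(ii) If $\lambda_{\tau_j}(w)\le\delta$ on entry, then the sweep is not aborted, and this gradient bound holds even if $j<0$.*

*Proof.* If $j<0$, then $\tau_j>L$. The hypothesis of (ii) gives $\|\nabla f(w)\|\le\sqrt{L+\tau_j}\,\delta\le A_k\delta\sqrt{\tau_j}$. This covers depth $D$. We proceed by downward induction on $k$, with $j\ge0$.

For (i), we show that iteration $i$ satisfies (6) and, unless its step is damped, ends with $\|\nabla f\|\le A_k\delta\sqrt{\tau_i}$. When $i=0$, condition (6) follows from
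$$\|e\|\le2\beta\|\hat g\|\le2\beta\sqrt{2L}\,\hat\lambda\le\zeta\sqrt{\tau_0}\,\hat\lambda/3 .$$
When $i\ge1$, the previous iteration gives $\|e\|\le2\beta A_k\delta\sqrt{\tau_i}\le\zeta\delta\sqrt{\tau_i}$.

After a full step, (7) gives $\lambda_{\tau_{i-a}}(w)\le16\delta^2=2^{-(2a-4)}$. The nested call thus meets the hypothesis of (ii). It takes no damped step and returns with
$$\|\nabla f(w)\|\le A_{k+1}\cdot16\delta^2\cdot\sqrt{\tau_i}/\delta=A_k\delta\sqrt{\tau_i}.$$

For (ii), consider the moment before Step$(a,i)$. All earlier steps in this call were full. Iterating the second bound in (7) and using (5),
$$\lambda_{\tau_i}(w)\le\lambda_{\tau_j}(w)\le\frac{\delta+4\zeta(J+1)\delta}{0.97}\le2\delta .$$
By (6), $\hat\lambda\le2\delta+\zeta\max\{\delta,\hat\lambda/3\}$. This forces $\hat\lambda\le3\delta$, so the step is full. ∎

**Phase 1.** Let $\delta=2^{-a_0}$. By Lemma 3 and (5), the full steps of an aborted sweep increase $f$ by at most $2(J+1)\zeta^2\delta^2\le\delta^2$ in total. Its damped step has depth zero, so it decreases $f$ by at least $2\delta^2$. Hence at most $4^{a_0}\Delta$ sweeps are aborted.

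**Phase 2.** Any completed outermost sweep with radius $\delta$ ends with
$$\|\nabla f(w)\|\le A_0\delta\sqrt L\,2^{-J}\le\delta\sqrt\mu/2 .$$
Thus $\lambda_{\tau_J}(w)\le\delta/2$, and by Lemma 4(ii) the next sweep also completes. At the end of the phase, $\|\nabla f(w)\|\le2^{-a_0}\sqrt\mu/(2\kappa)\le G/20$, where $G=\sqrt\mu/(16\kappa)$.

**Cost of the first two phases.** They take at most
$$N=2(J+1)^D\big(4^{a_0}\Delta+1+\lceil\log\kappa\rceil\big)$$
steps. We stop the method if this count is exceeded. Apply Lemma 6 with $q=\lceil4\ln(20N)\rceil$. All estimates are then accurate with probability at least $0.95$, and the number of calls is $O(N\rho\beta^{-2}\log N)$. Both $4^{a_0}$ and $1/\beta$ are polynomial in $J$, and $J=\frac12\log\kappa+O(\log\log\kappa)$. This gives the first term of the theorem.

**Phase 3.** Let $g_k$ be the gradient after $k$ steps of this phase, and let $\hat g_k$ be its estimate. Conditionally on the past, the SGC gives $\mathbb E\|\hat g_k-g_k\|^2\le\|g_k\|^2/16$. By the Euclidean bound in Lemma 5,
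$$\|g_{k+1}\|\le\|\hat g_k-g_k\|+2L\mu^{-3/2}\|\hat g_k\|^2 .$$
Whenever $\|g_k\|\le G$, it follows that
$$\mathbb E\|g_{k+1}\|\le\tfrac14\|g_k\|+4L\mu^{-3/2}\|g_k\|^2\le\tfrac12\|g_k\| .$$
So $2^k\|g_k\|$, stopped when it first exceeds $G$, is a nonnegative supermartingale that starts at or below $G/20$. By the maximal inequality, it never exceeds $G$ with probability at least $0.95$. On this event, the suboptimality after $k$ steps is at most $4^{-k}G^2/(2\mu)\le4^{-k}$. This is at most $\epsilon$ at the end of the phase. ∎

## C Proof of Theorem 3

Use the construction of Appendix A with $\bar\lambda=1/6$ and $R=D$, but give each node $t<T$ of length $k\ge1$ the radius $r_t=B^{-k}$. The first inequality in (1) still holds. The second was used only to bound third derivatives. Sections A.2 and A.3 therefore remain valid apart from self-concordance, now with $\Gamma=B^{R+1}/h=B^{2R+1}$.

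The Hessian bounds hold with $P=S^2$, which does not depend on the random vectors. The initial suboptimality is at most $0.505\cdot9r_T^2$. By (3), a point that is not close to $T$ retains more than $1/20$ of it.

Finally, $2^R\le T=\binom{2R}{R}\le4^R$, so $\log\Gamma^{18}=O(R^2)$ for fixed $\rho$. By (4), we may take $R\ge c\sqrt{\log\kappa}$. ∎

## D Common Results

**Lemma 5 (Self-concordance).** *Let $f$ be standard self-concordant with $\mu I\preceq H\preceq LI$. Put $r=\|s\|_{H(w)}$ and $E=\nabla f(w+s)-\nabla f(w)-H(w)s$. If $r<1$, then*
$$(1-r)^2H(w)\preceq H(w+s)\preceq(1-r)^{-2}H(w),$$
$$f(w+s)\le f(w)+\langle\nabla f(w),s\rangle+\frac{r^2}{2(1-r)},\qquad\|E\|_{H(w)^{-1}}\le\frac{r^2}{1-r}.$$
*For every $r$, we have $\|E\|\le2Lr\|s\|$. If $\lambda(w)<1$, then $f(w)-f(w^*)\le-\lambda(w)-\ln(1-\lambda(w))$.*

*Proof.* The Hessian comparison and the two bounds on function values are standard (Nesterov, 2018, Sections 5.1 and 5.2). Write $E=Xs$ with $X=\int_0^1\big(H(w+ts)-H(w)\big)dt$. Integrating the Hessian comparison gives $-rH(w)\preceq X\preceq\frac r{1-r}H(w)$. This proves the local-norm bound, and the Euclidean bound when $r\le1/2$. When $r>1/2$, use $\|X\|\le L\le2Lr$. ∎

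The last lemma is the median-of-means construction of Nemirovski and Yudin (1983).

**Lemma 6 (Gradient estimation).** *Under the $\rho$-SGC, $q\lceil72\rho/\beta^2\rceil$ calls at $w$ yield an estimate $\hat g$ with $\|\hat g-\nabla f(w)\|\le\beta\|\nabla f(w)\|$ with probability at least $1-e^{-q/4}$.*

*Proof.* Form $q$ independent batch means of size $\lceil72\rho/\beta^2\rceil$. Among balls centred at one of these means, take the smallest that contains more than half of them, and return its centre.

Let $b=\beta\|\nabla f(w)\|/3$, and call a mean *accurate* if it is within $b$ of $\nabla f(w)$. By Chebyshev's inequality, each mean is accurate with probability at least $7/8$. By Hoeffding's inequality, more than half are accurate with probability at least $1-e^{-q/4}$. In that case the selected ball has radius at most $2b$ and contains an accurate mean, so the error is at most $3b$. ∎
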